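# Doubly robust inference for marginal structural quantile models with unspecified error distributions and many confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly robust estimator of Cheng, Hu and Li (2024) for the marginal structural quantile model is asymptotically normal when fixed-dimensional parametric models are correct for the propensity scores or for the conditional outcome distributions. We extend this guarantee to outcome models with unspecified error distributions, and to non-sparse working models with $n^\gamma$ parameters. Suppose that one of the two working models is correct in each period, and that the error densities have Hölder smoothness $s\ge1$. We construct an estimator that is root-$n$ consistent and asymptotically normal whenever $\gamma<(s+1)/(s+2)$. It attains the efficiency bound when all working models are correct. A lower bound shows that no estimator is uniformly root-$n$ consistent when $\gamma>(s+1)/(s+2)$, and that the minimax rate exponent is $\min\{1/2,(s+2)(1-\gamma)/2\}$. For Lipschitz densities the critical dimension is $n^{2/3}$, whereas product-rate arguments stop at $n^{1/2}$. The construction is theoretical, and one step takes exponential time.

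## 1. Introduction

A treatment given repeatedly over time may act differently on the centre and on the tails of an outcome distribution. The marginal structural quantile model (MSQM) of Hogan and Lee (2004) describes such effects. Fitting it to observational data often requires adjustment for many time-varying confounders. An analyst may be prepared to model how these shift and rescale the outcome, but will seldom know the shape of its distribution.

Cheng, Hu and Li (2024), hereafter CHL, derived the efficient influence function for the MSQM and a doubly robust estimator. Their Theorem 2 gives asymptotic normality if all propensity models or all outcome models are correct, and efficiency if both sets are. The working models have fixed dimension, and the outcome models must specify entire conditional distributions. Their Remark 1 leaves open the estimation of those distributions with high-dimensional covariates.

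Other work relaxes parts of these requirements. The correct model may differ between periods (Molina et al., 2017; Luedtke et al., 2017). Sued, Valdora and Yohai (2020) use regression models with unspecified errors for doubly robust quantiles, with one period and fixed dimension. Debiased machine learning for quantiles (Kallus, Mao and Uehara, 2024) needs a product of nuisance errors to be $o(n^{-1/2})$. Doubly robust inference by calibration (van der Laan, Luedtke and Carone, 2024) needs one error to be $o(n^{-1/4})$. For dense models with $D$ parameters, both requirements amount to $D=o(n^{1/2})$. Larger dimensions have been reached under sparsity (Zhang, Ji and Bradic, 2021), and for known smooth estimating functions or functionals (Koltchinskii and Li, 2023; Lin et al., 2024; Chang and Kuchibhotla, 2026). Zhang, Liu and Zhang (2026) give higher-order estimators of quantile effects for a point treatment and a fixed number of covariates. To our knowledge, the dimension that doubly robust quantile inference can tolerate with an unknown error distribution has not been determined.

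This article determines its exponent. The estimator combines two existing devices. The first is Taylor correction with independent copies of a parameter estimate, as in Koltchinskii and Li (2023). It leaves a bias of order roughly $(D/n)^{(s+1)/2}$, which comes from the unresolved fine structure of the error distribution. The second is to balance the weights against every function that this bias could be, in the spirit of Hirshberg and Wager (2021) and of multiaccuracy (Hébert-Johnson et al., 2018). We obtain balance by the online method of Vovk, Takemura and Shafer (2005) and Gupta et al. (2022). Our contribution is to show that the combination gains a further factor $(D/n)^{1/2}$, that it preserves double robustness in every period, and that no further polynomial gain is possible.

## 2. Marginal Structural Quantile Model

The data are $n$ independent copies of $O=(L_1,A_1,\dots,L_K,A_K,Y)$, with confounders $L_k$ and binary treatments $A_k$. Overbars denote histories. Let $Y_{\bar a}$ be the potential outcome under regimen $\bar a\in\{0,1\}^K$, and let $Z$ be a function of $L_1$. The MSQM takes the $q$-th quantile of $Y_{\bar a}$ given $Z$ to be $h(\bar a,Z;\theta)$, with $\theta\in\mathbb R^p$. As in CHL, the target $\theta_0$ is the root of

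$$
\Psi(\theta)=\sum_{\bar a}E\big[d(\bar a,Z;\theta)\{\mathbb 1(Y_{\bar a}\le h(\bar a,Z;\theta))-q\}\big],
$$

where $d$ is a known weight times $\partial h/\partial\theta$. The quantities $K$, $p$ and $q$ are fixed, while the law of $O$ may change with $n$. Positive constants $c,C,C_j$ never depend on $n$.

For a given regimen, which we suppress in the notation, put $J_k=\mathbb 1(A_k=a_k)$, $I_k=J_1\cdots J_k$, $I_0=1$, and

$$
\pi_k=P(A_k=a_k\mid\bar L_k,I_{k-1}=1),\qquad F_k(y)=P(Y_{\bar a}\le y\mid\bar L_k,I_k=1).
$$

We make the following assumptions for every regimen and period.

- **(A1)** $Y=Y_{\bar a}$ when $I_K=1$.
- **(A2)** $Y_{\bar a}$ and $A_k$ are independent given $\bar L_k$ and $I_{k-1}=1$.
- **(A3)** $\pi_k\ge c$.
- **(A4)** $\theta_0$ lies in a fixed closed ball $\Theta$, at distance at least $c$ from its boundary. On $\Theta$, the functions $h$ and $d$ are bounded and Lipschitz in $\theta$, and $\Psi$ has a bounded Lipschitz derivative $\dot\Psi$. Moreover, $|\Psi(\theta)|\ge c|\theta-\theta_0|$ and $\sum_{\bar a}E[I_Kdd^TF_K(h)\{1-F_K(h)\}]\succeq c\,\mathrm{Id}$.

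## 3. Working Models

### 3.1 The doubly robust estimating function: a brief review

Given a threshold $y$ and functions $w_k,f_k$ of $\bar L_k$, define

$$
\Gamma_{K+1}=\mathbb 1(Y\le y),\qquad \Gamma_k=f_k+J_kw_k(\Gamma_{k+1}-f_k). \tag{1}
$$

The estimating function of CHL is

$$
U(O;\theta)=\sum_{\bar a}d(\bar a,Z;\theta)(\Gamma_1-q),\qquad\text{with } y=h(\bar a,Z;\theta). \tag{2}
$$

Let $U_0$ be its value at $\theta_0$ with $w_k=1/\pi_k$ and $f_k=F_k(y)$. By Theorem 1 of CHL, $\varphi_{\rm eff}=-\dot\Psi(\theta_0)^{-1}U_0$ is the efficient influence function of $\theta_0$ in the nonparametric model.

We use a standard bias identity. Let $y$ be a function of $\bar L_k$. For $j\ge k$ put $b_j=E(\Gamma_j\mid\bar L_j,I_{j-1}=1)-F_j(y)$, and let $b_{K+1}=0$. By (A1) and (A2),

$$
E(\Gamma_{k+1}\mid\bar L_k,I_k=1)-F_k(y)=E(b_{k+1}\mid\bar L_k,I_k=1). \tag{3}
$$

Substitution in (1) gives $b_k=(1-\pi_kw_k)\{f_k-F_k(y)\}+\pi_kw_kE(b_{k+1}\mid\bar L_k,I_k=1)$. Hence

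$$
b_k=\sum_{j=k}^KE\Big[\Big(\prod_{i=k}^{j-1}J_iw_i\Big)(1-\pi_jw_j)\{f_j-F_j(y)\}\;\Big|\;\bar L_k,I_{k-1}=1\Big]. \tag{4}
$$

By linearity, (3) and (4) remain true if the indicator and all the $F_j$ are convolved in $y$ with the same kernel.

### 3.2 Outcome models with unspecified error distributions

Collect all finite-dimensional nuisance parameters in $\lambda\in\mathbb R^D$. For each regimen and period, the analyst specifies an inverse propensity and a residual,

$$
w_k(\lambda)=\mathsf w_k(\bar L_k,V_k\lambda),\qquad R_k(y;\lambda)=\mathsf R_k(y,\bar L_k,V_k\lambda).
$$

Here $V_k$ is a matrix of features of $\bar L_k$, and $y\mapsto R_k(y;\lambda)$ is an increasing bijection of $\mathbb R$. All the $V_k$ are row submatrices of a matrix $V=V(O)$ with a fixed number of rows. The parameter is fitted through an estimating function $S(O;\lambda)=V^T\mathsf g(O,V\lambda)$, whose mean vanishes at $\lambda^*$.

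The two working models of period $k$ are called correct under the following conditions.

- **PS$_k$:** $w_k(\lambda^*)=1/\pi_k$.
- **OM$_k$:** $F_k(y)=G_k\{R_k(y;\lambda^*)\}$ for all $y$, where $G_k$ is an unknown distribution function whose density has $s$-Hölder norm at most $C$.

The $s$-Hölder norm bounds the derivatives of order $0,\dots,\lceil s\rceil-1$ and the Hölder constant, of exponent $s+1-\lceil s\rceil$, of the last one. Thus $s=1$ means a bounded Lipschitz density. Let $\mathcal M(s)$ be the model in which PS$_k$ or OM$_k$ holds for each regimen and period. It is not known which one holds.

The main example is $R_k=(y-\mu_k)/\sigma_k$, with linear predictors for $\mu_k$ and $\log\sigma_k$, together with logistic propensities. These are the working models of CHL with the Gaussian assumption removed. Their Gaussian iterative conditional regression equations involve only two conditional moments. Those equations therefore remain unbiased when the location-scale models hold with arbitrary standardized errors. A general parametric outcome model is covered by taking $R_k$ to be the probit transform of its distribution function.

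Let $m=\lfloor n/\log^5n\rfloor$. We impose three regularity conditions.

- **(C1)** $D\le n^\gamma$ for some $\gamma\in[1/2,1)$. For every $j$ and unit vector $u$, $E|Vu|^j\le C_j$.
- **(C2)** $1\le\mathsf w_k\le1/c$, and each derivative of $\mathsf w_k(\bar L_k,t)$ in $t$ is bounded. The function $\mathsf R_k$, its inverse in $y$, and each of their derivatives in $(y,t)$ are bounded when the first argument is bounded, uniformly in $(\bar L_k,t)$.
- **(C3)** For each $l\ge0$, $\sup_t|\nabla_t^l\mathsf g(O,t)|$ has bounded moments of every order. The matrix $H=E\nabla S(O;\lambda^*)$ has a bounded inverse. An initial estimator $\tilde\lambda$ based on $m$ observations satisfies $P(|\tilde\lambda-\lambda^*|>n^{-c})\to0$, uniformly over the laws considered.

Suppose the linear predictors at $\lambda^*$ are bounded. The uniformity in $t$ can then be arranged by truncating them smoothly outside their range, which changes neither $\lambda^*$ nor $H$. For fixed $D$ one may take $V=\mathrm{Id}$, so the index structure is no restriction.

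## 4. Doubly Robust Estimation and Inference

Fix $0<\nu\le(1-\gamma)/8$ and set

$$
r=n^{-(1-\gamma)/2},\quad \rho=n^\nu r,\quad \tau=n^{2\nu}r,\quad \kappa=\tau^{s+1}+\frac1{\tau\sqrt n},\quad \zeta=\tau\kappa=\tau^{s+2}+n^{-1/2}.
$$

Since $\tau^2\le r$ and $r^2\ge n^{-1/2}$, we have $\kappa\le2r$. Let $M$ be a fixed integer with $M\nu\ge1$ and $\max(n^{-c},\rho)^M\le n^{-2}$. All preliminary calculations use disjoint blocks of $m$ observations, and $\mathbb P_m$ denotes the average over a fresh block. The construction may depend on the constants in the assumptions.

**Step 1: nearly unbiased copies of the nuisance parameter.** Compute $\tilde\lambda$ and $\hat H=\mathbb P_m\nabla S(O;\tilde\lambda)$. An increment of level $0$ is the zero vector. An increment of level $j+1$ is

$$
\delta_1-\hat H^{-1}\mathbb P_m\sum_{l=0}^M\frac1{l!}\nabla^lS(O;\tilde\lambda)[\delta_1,\dots,\delta_l], \tag{5}
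$$

where $\delta_1,\dots,\delta_M$ are increments of level $j$ computed from separate blocks. A *copy* is $\tilde\lambda$ plus an increment of level $M$.

Fix one copy $\lambda^\circ$. For a smooth function $f(O;\lambda)$, define

$$
\mathcal Tf(O)=\sum_{l=0}^M\frac1{l!}\nabla^lf(O;\lambda^\circ)[\lambda_1-\lambda^\circ,\dots,\lambda_l-\lambda^\circ],
$$

where $\lambda_1,\dots,\lambda_M$ are fresh copies.

**Step 2: error distributions.** Let $\mathcal K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Write $\bar{\mathcal K}(x)=\int_{-\infty}^x\mathcal K$. By (C2), we can choose integers $T_1<\dots<T_K$ such that $|R_k(y;\lambda)|\le T_k-2$ in two cases: when $y$ is a value of $h$, and when $y=R_j^{-1}(t;\lambda)$ with $j<k$ and $|t|\le T_j$.

Proceed through $k=K,\dots,1$. For $|t|\le T_k$, put $\psi_t(O;\lambda)=I_k\Gamma_{k+1}$, where the recursion (1) is computed with

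$$
y=R_k^{-1}(t;\lambda),\quad \Gamma_{K+1}=\bar{\mathcal K}\{(y-Y)/\tau\},\quad w_j=w_j(\lambda),\quad f_j=\hat G_j\{R_j(y;\lambda)\}\quad(j>k).
$$

Compute $\lceil\log^2n\rceil$ independent replicates of the curve $t\mapsto\mathbb P_m\mathcal T\psi_t/\mathbb P_mI_k$ on the grid $n^{-1}\mathbb Z\cap[-T_k,T_k]$. Take their pointwise median and clip it to $[0,1]$. Extend it to $\mathbb R$ using the nearest grid point, and convolve with $\tau^{-1}\mathcal K(\cdot/\tau)$. The result is $\hat G_k$. Whether or not OM$_k$ holds,

$$
|\hat G_k^{(l)}|\le C_l\tau^{-l}\qquad(l\ge0). \tag{6}
$$

**Step 3: balancing.** Fix $\theta$ and a regimen. Put $y=h(\bar a,Z;\theta)$ and $f_k(\lambda)=\hat G_k\{R_k(y;\lambda)\}$. Let $\Lambda$ be a minimal $n^{-2}$-net of the unit ball about $\lambda^\circ$. Let $\mathcal N$ be a minimal $n^{-1}$-net, in the supremum norm on $[-T_K,T_K]$, of a $2$-Hölder ball containing every admissible $G_k$. Let $\mathcal D_k$ consist of the functions

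$$
w_k(\lambda),\qquad f_k(\lambda),\qquad \operatorname{clip}_{[-1,1]}\frac{(\hat G_k-G)\{R_k(y;\lambda)\}}{n^{\nu/2}\kappa}\qquad(\lambda\in\Lambda,\ G\in\mathcal N). \tag{7}
$$

Put $\mathcal G_k=\{\pm d_ig:g\in\mathcal D_k,\ i\le p\}$, where $d_i$ is a coordinate of $d(\bar a,Z;\theta)$.

The *balancing rule* takes bounded variables $\Xi$ and $B\ge0$, an interval $[u_-,u_+]$, and a candidate function $f^\circ$ of $X=\bar L_k$ with values in that interval. It keeps the candidate if

$$
\max_{g\in\mathcal G_k}|\mathbb P_m\{(\Xi-Bf^\circ)g\}|\le\rho/2.
$$

Otherwise it passes through a fresh block. Starting from $Q_0=0$, it sets

$$
f^{(i)}(x)=\begin{cases}u_+&\text{if }\sum_{g\in\mathcal G_k}e^{rQ_{i-1}(g)}g(x)>0,\\u_-&\text{otherwise,}\end{cases}\qquad
Q_i(g)=Q_{i-1}(g)+\{\Xi_i-B_if^{(i)}(X_i)\}g(X_i),
$$

and returns $m^{-1}\sum_if^{(i)}$. We apply the rule in two passes.

- For $k=1,\dots,K$, put $\tilde W_{k-1}=I_{k-1}\prod_{j<k}\tilde w_j$. Use $\Xi=\tilde W_{k-1}$, $B=\tilde W_{k-1}J_k$, the interval $[1,1/c]$ and the candidate $w_k(\lambda^\circ)$. Call the output $\tilde w_k$.
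- For $k=K,\dots,1$, compute $\tilde\Gamma_{k+1}$ from (1) with $\tilde w_j,\tilde f_j$, $j>k$. Use $B=\tilde W_{k-1}J_k$, $\Xi=B\tilde\Gamma_{k+1}$ and the candidate $f_k(\lambda^\circ)$, with a fixed interval containing the ranges of the candidate and of $\tilde\Gamma_{k+1}$. Call the output $\tilde f_k$.

Replace each kept candidate by its correction $\mathcal Tw_k$ or $\mathcal Tf_k$, using separate copies for each function. Leave the other outputs unchanged. Denote the resulting functions by $\hat w_k,\hat f_k$, and let $\hat U(O;\theta)$ be (2) computed from them.

**Step 4: the structural parameter.** Repeat Steps 1–3 independently $\lceil\log^2n\rceil$ times. Within a repetition, use the same blocks for all $\theta\in\Theta\cap n^{-1}\mathbb Z^p$. Let $\hat\Psi(\theta)$ be the coordinatewise median of the resulting values of $\mathbb P_m\hat U(O;\theta)$, and let $\tilde\theta$ minimize $|\hat\Psi|$ on this grid. Let $\hat C$ be the matrix of forward difference quotients of $\hat\Psi$ at $\tilde\theta$, with step $\lceil n\sqrt\zeta\rceil/n$.

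Run Steps 1–3 once more at $\tilde\theta$. Only $O(\log^4n)$ blocks have been used, so $N=n-o(n)$ observations remain. Define

$$
\hat\theta=\tilde\theta-\hat C^{-1}\mathbb P_N\hat U(O;\tilde\theta),\qquad \hat\Sigma=\hat C^{-1}\hat\Omega\hat C^{-T},
$$

where $\hat\Omega$ is the sample covariance of $\hat U(O;\tilde\theta)$ on those observations. If any operation is undefined, the output is arbitrary.

**Theorem 1.** *Let $s\ge1$. The following statements hold uniformly over the laws in $\mathcal M(s)$ that satisfy (A1)–(A4) and (C1)–(C3).*

*(i) $|\hat\theta-\theta_0|=O_p\big(n^{-1/2}+n^{-(s+2)\{(1-\gamma)/2-2\nu\}}\big)$.*

*(ii) Suppose $\gamma<(s+1)/(s+2)$, and take $\nu$ small enough that $\tau^{s+2}\le n^{-1/2}$. Then*

$$
\sqrt n\,\hat\Sigma^{-1/2}(\hat\theta-\theta_0)\rightsquigarrow N(0,\mathrm{Id}_p),
$$

*and the eigenvalues of $\hat\Sigma$ lie in $[c,C]$ with probability tending to one.*

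*(iii) In the setting of (ii), suppose that PS$_k$ and OM$_k$ both hold for every regimen and period. Then $\hat\theta-\theta_0=\mathbb P_n\varphi_{\rm eff}+o_p(n^{-1/2})$ and $\hat\Sigma-\operatorname{Var}(\varphi_{\rm eff})=o_p(1)$.*

The proof occupies Appendices A–D. Its central estimate concerns the last function in (7). After Taylor correction, a correct outcome model retains a systematic error of size about $\kappa$. That error is unknown, but it lies in a class of metric entropy about $n^\gamma$. The weights balance the rescaled class to accuracy $\rho$, even when the propensity model is wrong. The remaining bias is therefore about $\rho\kappa$.

**Remark 1.** Under our regularity conditions, the union model of CHL lies in $\mathcal M(s)$ for every $s$. Their outcome model gives OM$_k$ with a normal $G_k$, and PS$_k$ does not involve $s$. On that model, Theorem 1 gives doubly robust inference and local efficiency for every $\gamma<1$. Part (ii) is stated in studentized form because the variance need not converge along a triangular array.

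## 5. Sharpness of the Dimension Exponent

**Theorem 2.** *Fix $s\ge1$, $K\ge1$, $q\in(0,1)$ and $\gamma\in[1/2,1)$, and let $D=\lfloor n^\gamma\rfloor$. There are working models and classes of laws $\mathcal P_n$ that satisfy the hypotheses of Theorem 1, with constants independent of $n$, such that*

$$
\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P_n}P\Big[|\check\theta-\theta_0|\ge c\Big\{n^{-1/2}+\Big(\frac D{n\log n}\Big)^{(s+2)/2}\Big\}\Big]\ge\frac14.
$$

*The infimum is over all estimators. Under every law in $\mathcal P_n$, the MSQM is correct and OM$_k$ holds in every period.*

The proof is in Appendix E. Since $\nu$ may be arbitrarily small, Theorems 1 and 2 identify the minimax rate exponent as $\min\{1/2,(s+2)(1-\gamma)/2\}$. In particular, the exponent $(s+1)/(s+2)$ in Theorem 1(ii) cannot be increased.

The proof places one small oscillation in the error density and another, of the same frequency, in the covariate density of the untreated. Uncertainty about the regression coefficient hides both, but their product shifts the counterfactual quantile. Aligning two undetectable perturbations is an idea of Robins and Ritov (1997). Oscillations along a hidden direction appear in Bruna et al. (2021).

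## 6. Discussion

Doubly robust inference for the MSQM does not require specifying the error distributions. The cost of leaving them unspecified is a limit on the number of nuisance parameters, and we have determined its exponent.

The estimator establishes what is statistically possible and is not meant for routine use. Step 1 needs a large, though fixed, number of blocks, and Step 3 sums over exponentially many functions. We do not know whether a polynomial-time estimator attains the same exponent. We also leave open the logarithmic factors at the critical dimension and the case $s<1$.

## Appendix A. Taylor corrections

Write $X_n\prec x_n$ if $P(|X_n|>n^{\nu'}x_n)\to0$ for every $\nu'>0$. These probabilities converge uniformly over the laws considered and over any fixed value of $t$ or $\theta$. The symbols $Pf$ and $\|f\|_j$ refer to integration over a new observation, with fitted objects held fixed. At each stage we condition on the earlier blocks, restricted to events of probability tending to one on which the earlier bounds hold.

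Let $A$ be an $l$-linear form with operator norm $\|A\|$. Let $\delta_1,\dots,\delta_l$ be independent, with $\operatorname{Cov}(\delta_i)\preceq v\,\mathrm{Id}$ and $E|\delta_i|^2\le x^2$. The Efron–Stein inequality gives

$$
\operatorname{Var}A[\delta_1,\dots,\delta_l]\le l\,v\,\|A\|^2x^{2l-2}. \tag{8}
$$

**Lemma 1.** *With probability tending to one, conditionally on $(\tilde\lambda,\hat H)$, a copy $\lambda_1$ satisfies $|E\lambda_1-\lambda^*|\le n^{-2}$ and $\operatorname{Cov}(\lambda_1)\preceq(C/m)\mathrm{Id}$. In particular, $|\lambda_1-\lambda^*|\prec r$.*

*Proof.* Put $b=\max(n^{-c},\rho)$. By (C1), (C3) and Hölder's inequality, for every $\lambda$ and unit vector $u$,

$$
\big\|u^T\nabla^lS(\cdot;\lambda)[u_1,\dots,u_l]\big\|_2\le C_l\prod_i|u_i|. \tag{9}
$$

For independent centred $D\times D$ matrices $X_i$, Tropp (2016) proves

$$
\Big(E\Big\|\sum X_i\Big\|^2\Big)^{1/2}\le C\sqrt{v\log(2D)}+C\log(2D)\,(E\max_i\|X_i\|^2)^{1/2},
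$$

where $v=\max(\|\sum EX_iX_i^T\|,\|\sum EX_i^TX_i\|)$. Apply this to the centred matrices $\nabla S(O_i;\tilde\lambda)$. Condition (C1) and Minkowski's inequality give $E\|V\|^{2j}\le C_jD^j$. Thus $v\le CmD$, and $(E\max_i\|X_i\|^2)^{1/2}\le C_jDm^{1/j}$ for every $j$. It follows that $\|\hat H-P\nabla S(\cdot;\tilde\lambda)\|\prec r$. With (9), this gives $\|\hat H-H\|\le Cb$ and $\|\hat H^{-1}\|\le C$.

Let $\delta^*=\lambda^*-\tilde\lambda$, and let $\bar\delta_j$ be the mean of an increment of level $j$. By independence, the sum in (5) has mean equal to the Taylor polynomial of $PS$ at $\tilde\lambda$, evaluated at the increment $\bar\delta_j$. If $|\bar\delta_j-\delta^*|\le b$, this mean is

$$
H(\bar\delta_j-\delta^*)+O(|\bar\delta_j-\delta^*|^2+b^{M+1}).
$$

Hence $|\bar\delta_{j+1}-\delta^*|\le Cb|\bar\delta_j-\delta^*|+Cb^{M+1}$. Since $|\delta^*|\le b$, induction yields $|\bar\delta_M-\delta^*|\le Cb^{M+1}\le n^{-2}$ for large $n$.

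Suppose the increments of level $j$ have covariance at most $(C/m)\mathrm{Id}$. Then $E|\delta_i|^2\le4b^2+CD/m\le1$. Given the $\delta_i$, a unit contrast of (5) has a variance whose expectation is at most $C/m$, by (9). Its conditional mean has variance at most $C/m$, by (8) and (9). Induction over the $M$ levels completes the proof. ∎

Call $f(O;\lambda)$ *smooth at scale $x$* if, for every $l\ge0$ and every $\lambda$,

$$
|\nabla^lf(O;\lambda)[u_1,\dots,u_l]|\le C_l\prod_i(|Vu_i|/x).
$$

By (C2), (6) and the chain rule, $w_k$ is smooth at scale $1$, while $f_k$ and $\psi_t$ are smooth at scale $\tau$.

**Lemma 2.** *Let $f$ be smooth at scale $x\in\{\tau,1\}$.*

*(a) For every $j$, $\|\mathcal Tf-f(\cdot;\lambda^\circ)\|_j\prec r/x$.*

*(b) Let $e$ be a function that does not depend on the fresh copies in $\mathcal Tf$, with $\|e\|_2\le C$. Suppose $|P\{ef(\cdot;\lambda)\}|\le\eta$ whenever $|\lambda-\lambda^\circ|\le1$, where $\eta\ge1/n$. Then*

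$$
P[e\{\mathcal Tf-f(\cdot;\lambda^*)\}]\prec\frac{\eta}{x\sqrt n}+\frac1n.
$$

*Proof.* By (C1), the term of order $l$ in $\mathcal Tf$ has $L_j$ norm at most $C\prod_{i\le l}(|\lambda_i-\lambda^\circ|/x)$. Lemma 1 and $r/x\le n^{-2\nu}$ give (a).

For (b), put $T(\lambda)=P\{ef(\cdot;\lambda)\}$. Then $\|\nabla^jT\|\le C_jx^{-j}$ everywhere. For a unit vector $u$, the function $\xi(z)=T(\lambda^\circ+zxu)$ is bounded by $\eta$ on $[-1,1]$, and $|\xi^{(j)}|\le C_j$. For $v\le1$, its Taylor polynomial of degree $j-1$ at zero is therefore bounded by $\eta+C_jv^j$ on $[-v,v]$. Equivalence of norms on polynomials gives

$$
|\xi^{(l)}(0)|\le C_jv^{-l}(\eta+v^j)\qquad(l<j).
$$

Take $v$ to be a small negative power of $n$, and then take $j$ large. By polarization, $\|\nabla^lT(\lambda^\circ)\|\prec\eta x^{-l}$ for $l\le M$. Lemma 1 and (8) now show that the conditional standard deviation of $P(e\mathcal Tf)$ is $\prec\eta/(x\sqrt n)$.

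Its conditional mean is the Taylor polynomial of $T$ about $\lambda^\circ$, evaluated at $E\lambda_1$. This differs from $T(\lambda^*)$ by a quantity $\prec(r/x)^{M+1}+n^{-2}/x\le2/n$. ∎

## Appendix B. Error distributions

**Lemma 3.** *In $\mathcal M(s)$, if OM$_k$ holds, then $\sup_{|t|\le T_k-2}|\hat G_k(t)-G_k(t)|\prec\kappa$.*

*Proof.* We use backward induction on $k$. Let $F_j^\tau(y)=\int F_j(y-\tau v)\mathcal K(v)\,dv$. Under OM$_j$, the function $F_j$ has bounded $(s+1)$-Hölder norm on bounded sets, so $|F_j^\tau-F_j|\le C\tau^{s+1}$ there.

Apply the smoothed versions of (3) and (4) to $\psi_t(\cdot;\lambda^*)$. The term for period $j>k$ vanishes under PS$_j$. Under OM$_j$ it is $\prec\kappa$ uniformly in $t$, by the induction hypothesis and the choice of $T_j$. Also $F_k\{R_k^{-1}(t;\lambda^*)\}=G_k(t)$, and $PI_k\ge c^k$. Therefore

$$
\sup_{|t|\le T_k}\big|P\psi_t(\cdot;\lambda^*)/PI_k-G_k(t)\big|\prec\kappa.
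$$

Lemma 2(b), with $e=1$ and $\eta=C$, gives $P\mathcal T\psi_t-P\psi_t(\cdot;\lambda^*)\prec(\tau\sqrt n)^{-1}$. By Lemma 2(a) and Chebyshev's inequality, replacing $P$ by $\mathbb P_m$ adds an error $\prec n^{-1/2}$.

Fix $\nu'>0$. At each grid point, each replicate is thus within $n^{\nu'}\kappa$ of $G_k(t)$ with conditional probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $\exp(-\log^2n/8)$. A union bound covers the $O(n)$ grid points. Extension from the grid and convolution multiply the error by a constant and add $O(n^{-1}+\tau^{s+1})$. ∎

## Appendix C. The balancing rule

A $2$-Hölder ball on a bounded interval has supremum-norm entropy $O(\epsilon^{-1/2})$ at radius $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Thus

$$
\log|\mathcal G_k|\le C(D\log n+\sqrt n)\le Cnr^2\log n. \tag{10}
$$

The members of $\mathcal G_k$ are uniformly bounded. Put $\operatorname{err}(f)=\max_{g\in\mathcal G_k}|P\{(\Xi-Bf)g\}|$.

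**Lemma 4.** *Suppose $E(\Xi\mid X)=f^*(X)E(B\mid X)$ for some $f^*$ with values in $[u_-,u_+]$. With probability tending to one, the output of the rule has $\operatorname{err}\le\rho$, and the candidate is kept if $\operatorname{err}(f^\circ)\le\rho/4$.*

*Proof.* By Hoeffding's inequality and (10), the empirical criterion differs from $\operatorname{err}(f^\circ)$ by an amount $\prec r$. This proves the assertions about the candidate.

For the second part of the rule, put $\bar g_i=\sum_ge^{rQ_{i-1}(g)}g$. The definition of $f^{(i)}$ gives $(f^*-f^{(i)})\bar g_i\le0$ pointwise. Since $B\ge0$, it follows that $P\{(\Xi-Bf^{(i)})\bar g_i\}\le0$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ then gives

$$
E\sum_ge^{rQ_m(g)}\le|\mathcal G_k|(1+Cr^2)^m.
$$

By Markov's inequality, with probability at least $1-1/n$,

$$
\max_g\frac{Q_m(g)}m\le\frac{\log|\mathcal G_k|+\log n}{rm}+Cr\prec r.
$$

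Let $\bar f=m^{-1}\sum_if^{(i)}$. The difference $Q_m(g)/m-P\{(\Xi-B\bar f)g\}$ is an average of bounded martingale differences. Azuma's inequality and (10) show that its maximum absolute value over $g$ is $\prec r$. Since $\mathcal G_k$ is symmetric, $\operatorname{err}(\bar f)\prec r$. ∎

## Appendix D. Proof of Theorem 1

**Correct candidates are kept.** Fix $\theta$ and a regimen, and write $F_k=F_k\{h(\bar a,Z;\theta)\}$. Lemma 4 applies to the first pass with $f^*=1/\pi_k$. It applies to the second with $f^*=E(\tilde\Gamma_{k+1}\mid\bar L_k,I_k=1)$.

Lemmas 1 and 3, the Lipschitz property of $G_k$, and $\kappa\le2r$ give

$$
\begin{aligned}
\|I_{k-1}\{w_k(\lambda^\circ)-1/\pi_k\}\|_2&\prec r&&\text{under PS}_k,\\
\|I_{k-1}\{f_k(\lambda^\circ)-F_k\}\|_2&\prec r&&\text{under OM}_k.
\end{aligned} \tag{11}
$$

Since $\rho=n^\nu r$, every correct propensity candidate is kept with probability tending to one.

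Suppose all correct outcome candidates after period $k$ are kept. For each $j>k$, one of the two error factors in (4) is then $\prec r$ by (11), and all other factors are bounded. By (3),

$$
\big\|I_k\{E(\tilde\Gamma_{k+1}\mid\bar L_k,I_k=1)-F_k\}\big\|_1\prec r. \tag{12}
$$

Under OM$_k$, (11), (12) and Lemma 4 show that the candidate in period $k$ is also kept. By backward induction, all correct candidates are kept and (12) holds for every $k$.

Consequently, with probability tending to one, for all $k$, all $i\le p$ and all $g\in\mathcal D_k$,

$$
|P\{d_i\tilde W_{k-1}(1-\pi_k\tilde w_k)g\}|\le\rho,\qquad |P\{d_i\tilde W_{k-1}\pi_k(\tilde f_k-F_k)g\}|\le2\rho. \tag{13}
$$

**Bias at a fixed $\theta$.** Put $\hat W_k=I_k\prod_{j\le k}\hat w_j$. Lemma 2(a) and Hölder's inequality give, for every $j$,

$$
\|\hat w_k-\tilde w_k\|_j+\|\hat W_k-\tilde W_k\|_j\prec r,\qquad\|\hat f_k-\tilde f_k\|_j\prec r/\tau. \tag{14}
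$$

In particular, $\|\hat U\|_4\le C$ with probability tending to one. By (4), the $i$-th coordinate of $P\hat U(\cdot;\theta)-\Psi(\theta)$ is the sum, over regimens and periods, of

$$
\Delta_k=P\{d_i\hat W_{k-1}(1-\pi_k\hat w_k)(\hat f_k-F_k)\}.
$$

*Suppose OM$_k$ holds.* Then $\hat f_k=\mathcal Tf_k$. The function $e=d_i\hat W_{k-1}(1-\pi_k\hat w_k)$ does not depend on the fresh copies in $\hat f_k$. By (13) and (14), $|P(eg)|\le2\rho$ for all $g\in\mathcal D_k$. Passing from $\Lambda$ to the unit ball changes $P\{ef_k(\lambda)\}$ by $O(n^{-2}/\tau)$. Lemma 2(b) therefore applies with $\eta=3\rho$ and $x=\tau$, and gives

$$
P[e\{\hat f_k-f_k(\lambda^*)\}]\prec n^{-1/2-\nu}.
$$

It remains to bound the contribution of $f_k(\lambda^*)-F_k=(\hat G_k-G_k)\{R_k(y;\lambda^*)\}$. Choose $\lambda\in\Lambda$ and $G\in\mathcal N$ nearest to $\lambda^*$ and $G_k$. Replacing $(\lambda^*,G_k)$ by $(\lambda,G)$ changes this function by $O(1/n)$ in $L_2$. By Lemma 3, the new function is bounded by $n^{\nu/2}\kappa$. The clipping in (7) is thus inactive, and the new function equals $n^{\nu/2}\kappa$ times a member of $\mathcal D_k$. Hence

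$$
|P[e\{f_k(\lambda^*)-F_k\}]|\le2\rho n^{\nu/2}\kappa+C/n\le Cn^{-\nu/2}\zeta.
$$

*Suppose PS$_k$ holds.* Then $\Delta_k=-P[e\{\mathcal Tw_k-w_k(\lambda^*)\}]$, where $e=d_i\hat W_{k-1}\pi_k(\hat f_k-F_k)$ does not depend on the fresh copies in $\hat w_k$. By (13), (14) and the net property, Lemma 2(b) applies with $\eta=C\rho/\tau$ and $x=1$. Thus $\Delta_k\prec n^{-1/2-\nu}$.

Combining the two cases gives

$$
|P\hat U(\cdot;\theta)-\Psi(\theta)|\prec n^{-\nu/2}\zeta. \tag{15}
$$

**Expansion of $\hat\theta$.** By (15) and Chebyshev's inequality, each repetition in Step 4 estimates $\Psi(\theta)$ with error $\prec\zeta$. The grid has $O(n^p)$ points, so the median argument in Lemma 3 gives $\max_\theta|\hat\Psi(\theta)-\Psi(\theta)|\prec\zeta$.

Comparison with a grid point nearest to $\theta_0$, together with (A4), gives $|\tilde\theta-\theta_0|\prec\zeta$. Since $\dot\Psi$ is Lipschitz, $\|\hat C-\dot\Psi(\theta_0)\|\prec\sqrt\zeta$. Also $\|\dot\Psi(\theta_0)^{-1}\|\le1/c$, by (A4). It follows that

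$$
|\tilde\theta-\theta_0-\hat C^{-1}\Psi(\tilde\theta)|\prec\zeta^{3/2}.
$$

The last run of Steps 1–3 uses blocks independent of $\tilde\theta$, so (15) applies at $\tilde\theta$. Therefore

$$
\hat\theta-\theta_0=-\hat C^{-1}(\mathbb P_N-P)\hat U(\cdot;\tilde\theta)+o_p(\zeta). \tag{16}
$$

The leading term is $O_p(n^{-1/2})$, which proves (i).

**Normality.** Under the hypothesis of (ii), $\zeta\le2n^{-1/2}$. Let $\Omega$ be the covariance of $\hat U(O;\tilde\theta)$ given all preliminary blocks. Conditioning further on $(\bar L_K,\bar A_K)$ gives

$$
\Omega\succeq\sum_{\bar a}P\{\hat W_K^2\,dd^TF_K(1-F_K)\}.
$$

We have $\tilde W_K\ge I_K$. Thus (14) and (A4) bound the eigenvalues of $\Omega$ away from zero.

The fourth-moment bound gives $\hat\Omega-\Omega=o_p(1)$. It also gives the conditional Lyapunov condition for the leading term of (16), standardized by $(\hat C^{-1}\Omega\hat C^{-T})^{-1/2}$. Since $N/n\to1$, part (ii) follows.

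**Efficiency.** When all working models are correct, (11) and (14) show that $\hat U(\cdot;\tilde\theta)$ is within $o_p(1)$ in $L_2$ of (2) evaluated at $\tilde\theta$ and the true nuisance functions. The latter is within $o_p(1)$ of $U_0$, because $h$, $d$ and the $F_k$ are Lipschitz on the relevant ranges. Hence

$$
(\mathbb P_N-P)\hat U=\mathbb P_NU_0+o_p(n^{-1/2})=\mathbb P_nU_0+o_p(n^{-1/2}),\qquad \Omega=\operatorname{Var}(U_0)+o_p(1).
$$

With (16), this proves (iii). All the bounds hold along any sequence of admissible laws, which gives the stated uniformity. ∎

## Appendix E. Proof of Theorem 2

Let $\phi$ and $z_q$ be the standard normal density and $q$-th quantile. Let $\chi$ be a smooth function, bounded together with each of its derivatives, that equals the identity on $[-1,1]$.

**The class.** Take $L_1=X\in\mathbb R^D$, with no later covariates and no $Z$. The treatments $A_2,\dots,A_K$ are independent fair coins, and $P(A_1=1)=1/2$. Given $A_1=1$, the vector $X$ is standard normal. Given $A_1=0$, it has density $1+v$ relative to the standard normal law, where $|v|\le1/2$.

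If $a_1=0$, let $Y_{\bar a}$ be standard normal noise. If $a_1=1$, let

$$
Y_{\bar a}=\chi(X^T\beta)+\varepsilon,\qquad|\beta|^2\le2D/n.
$$

Both noise variables are independent of $(X,\bar A_K)$. The density $g$ of $\varepsilon$ satisfies $\phi/2\le g\le3\phi/2$ and has $s$-Hölder norm at most a large fixed constant. Let $\mathcal P_n$ consist of these laws.

Use $h=\theta_1(1-a_1)+\theta_2a_1$ with unit weight, and the working models

$$
w_k=2,\qquad R_k=y-a_1\chi(X^T\lambda),\qquad S=A_1X\{Y-\chi(X^T\lambda)\}.
$$

Then $\lambda^*=\beta$, $\|H+\mathrm{Id}/2\|\to0$, and $\tilde\lambda=0$ is a valid initial estimator. Conditions (C1)–(C3) and every OM$_k$ hold. The first propensity is $1/(2+v)$, so (A3) holds. The counterfactual densities are Lipschitz and bounded below on compact sets, which gives (A4). The MSQM is correct by construction.

**The parametric term.** Take $\beta=0$ and $v=0$, and compare $g=\phi$ with $g=\phi\{1+\tanh(\cdot)/(2\sqrt n)\}$. Their $q$-th quantiles differ by at least $cn^{-1/2}$. The chi-squared divergence of the samples is at most $e^{1/4}-1$, so their total variation distance is below $1/2$. The two-point testing bound gives the term $n^{-1/2}$.

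**Two priors.** Put $\ell^2=c_1D/(n\log n)$. We may assume $\ell^{s+2}\ge n^{-1/2}$, since otherwise the preceding bound suffices. Under both priors, draw $\beta\sim N(0,\mathrm{Id}/n)$. Under the null, take $v=0$ and $g=\phi$. Under the alternative, take

$$
v(x)=c_2\ell\sin(x^T\beta/\ell),\qquad g(e)=\phi(e)\big[1+c_2\ell^s\{\cos((e-z_q)/\ell)-\mu\}\big].
$$

Here $\mu=\int\cos((e-z_q)/\ell)\phi(e)\,de$, so $|\mu|\le e^{-1/(2\ell^2)}$. The constants $c_1$ and $c_2$ will be small. Both densities integrate to one, and $g$ has bounded $s$-Hölder norm. Since

$$
\sigma^2:=|\beta|^2=D/n+O_p(\sqrt D/n),
$$

each prior gives $\mathcal P_n$ probability tending to one.

We use the following fact twice. If $\xi$ is normal with variance $w$, then for every phase $x$,

$$
|E\cos(\xi/\ell+x)|\le e^{-w/(2\ell^2)}. \tag{17}
$$

**The quantiles are separated.** Fix $\beta$ with $D/(2n)\le\sigma^2\le2D/n$. Let $\xi_1\sim N(0,\sigma^2)$ and $\xi_2\sim N(0,1)$ be independent, and put $\xi=\xi_1+\xi_2$. Replacing $\chi$ by the identity changes the counterfactual distribution by $O(e^{-cn/D})$ in total variation. Up to that error, its distribution function for $a_1=1$ under the alternative is

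$$
E\Big[\mathbb 1(\xi\le y)\Big\{1+\frac{c_2\ell}2\sin\frac{\xi_1}\ell\Big\}\Big\{1+c_2\ell^s\Big(\cos\frac{\xi_2-z_q}\ell-\mu\Big)\Big\}\Big].
$$

Expand the product, using

$$
\sin\frac{\xi_1}\ell\cos\frac{\xi_2-z_q}\ell=\frac12\sin\frac{\xi-z_q}\ell+\frac12\sin\frac{\xi_1-\xi_2+z_q}\ell.
$$

Given $\xi$, each of $\xi_1$, $\xi_2$ and $\xi_1-\xi_2$ is normal with variance at least $\sigma^2/(1+\sigma^2)$. For small $c_1$, (17) bounds the conditional means of their sinusoids by $n^{-2}$. The distribution function is therefore

$$
P(\xi\le y)+\frac{c_2^2\ell^{s+1}}4E\Big\{\mathbb 1(\xi\le y)\sin\frac{\xi-z_q}\ell\Big\}+O(n^{-2}).
$$

Two integrations by parts show that the last expectation equals $-\ell\phi_\xi(y)\cos\{(y-z_q)/\ell\}+O(\ell^2)$, where $\phi_\xi$ is the density of $\xi$.

Put $y_0=z_q\sqrt{1+\sigma^2}$. Since $(y_0-z_q)/\ell\to0$, the distribution function at $y_0$ is at most $q-c\ell^{s+2}$. The counterfactual density is bounded, so $\theta_2\ge y_0+c\ell^{s+2}$ under the alternative. Under the null, $\theta_2=y_0+o(\ell^{s+2})$. Finally,

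$$
y_0=z_q\sqrt{1+D/n}+o_p(n^{-1/2}).
$$

Thus, with prior probability tending to one, the two values of $\theta_2$ lie in deterministic sets separated by $c\ell^{s+2}$.

**The mixtures are indistinguishable.** Replace $\chi$ by the identity in both experiments. This changes each mixture by $o(1)$ in total variation. Let $E_0$ denote expectation under the joint null law of $\beta$ and the data. The likelihood ratio of the two mixtures is

$$
\mathcal L=E_0\Big\{\prod_{i=1}^n(1+B_i)\;\Big|\;\text{data}\Big\},
$$

where

$$
B_i=A_{1i}c_2\ell^s\Big\{\cos\frac{Y_i-X_i^T\beta-z_q}\ell-\mu\Big\}+(1-A_{1i})c_2\ell\sin\frac{X_i^T\beta}\ell.
$$

Given $\beta$, the $B_i$ are independent and centred. They satisfy $|B_i|\le2c_2\ell$, because $s\ge1$.

Let $k_0=\lfloor D/(64\log n)\rfloor$. Write $\prod_i(1+B_i)=1+\Pi_{\rm low}+\Pi_{\rm high}$. Here $\Pi_{\rm low}$ collects the terms $\prod_{i\in\mathcal I}B_i$ with $1\le|\mathcal I|\le k_0$, and $\Pi_{\rm high}$ collects those with $|\mathcal I|>k_0$. Orthogonality gives, for small $c_2$,

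$$
E_0\Pi_{\rm high}^2\le\sum_{k>k_0}\binom nk(2c_2\ell)^{2k}\le\sum_{k>k_0}\Big(\frac{4ec_2^2n\ell^2}{k_0}\Big)^k\le2^{-k_0}\to0.
$$

By Jensen's inequality, $E_0(\Pi_{\rm high}\mid\text{data})\to0$ in $L_2$.

For the other terms we use the bound of Davidson and Szarek (2001). The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$. Apply this once to the full design matrix. Then apply it with $t=\sqrt D/4$ to each of the at most $e^{D/64}$ nonempty sets $\mathcal I$ of size at most $k_0$. With probability tending to one,

$$
\sum_iX_iX_i^T\preceq Cn\,\mathrm{Id},\qquad (X_i^TX_j)_{i,j\in\mathcal I}\succeq(D/4)\mathrm{Id}\quad\text{for all }|\mathcal I|\le k_0.
$$

The null posterior of $\beta$ is normal with covariance $(n\,\mathrm{Id}+\sum_iA_{1i}X_iX_i^T)^{-1}$. On the displayed event, $(X_i^T\beta)_{i\in\mathcal I}$ therefore has posterior covariance at least $c_3(D/n)\mathrm{Id}$, for an absolute constant $c_3$. It can be represented as a normal vector plus an independent vector with independent $N(0,c_3D/n)$ coordinates.

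Integrate over the latter vector first. For small $c_1$, (17) bounds the mean of each factor $B_i$ in absolute value by $n^{-2}$. Hence

$$
|E_0(\Pi_{\rm low}\mid\text{data})|\le\sum_{k\ge1}\binom nkn^{-2k}\to0.
$$

Thus $\mathcal L\to1$ in probability. Since $\mathcal L\ge0$ and $E_0\mathcal L=1$, the total variation distance between the mixtures tends to zero. The two error probabilities of any test therefore sum to at least $1-o(1)$. By the separation of the quantiles, every estimator errs by at least $c\ell^{s+2}$ with probability at least $1/2-o(1)$ under some law in $\mathcal P_n$. ∎
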